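# WHICH DESIGNS ALLOW EVERY BOUNDED MEASURABLE FUNCTION TO BE RECOVERED FROM NOISY OBSERVATIONS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bounded measurable function $g$ is observed with noise at points $X_1,X_2,\ldots$ whose joint law is known but otherwise arbitrary. We ask for which designs some estimate converges to every such $g$ at almost every point. Convergence in probability is possible if and only if the design almost surely meets each set of positive measure. Complete convergence, along freely chosen sample sizes, is possible if and only if the design supports linear quadrature rules whose mean square error tends to zero uniformly over all functions bounded by one. In both cases linear estimates suffice. Almost sure convergence is impossible, for all estimates, when the design is a fixed subset of a torus moved by finitely many uniform random shifts, or a stationary trajectory of a measure preserving map. For the orbit of a random point under a countable semigroup of measure preserving maps, it is possible exactly when the semigroup is strongly ergodic. Adding an arbitrarily small random stretch to the shift of a dense fixed design on the circle makes even complete convergence possible.

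*AMS Subject Classifications:* Primary 62G08, 62G20; Secondary 60F15, 37A30, 65C05.

*Key words and phrases:* Regression function; Fixed design; Universal consistency; Complete convergence; Random quadrature; Aliasing; Strong ergodicity.

## 1. Introduction

Let $\lambda$ be a nonatomic probability measure on a standard Borel space $\mathcal X$, for example Lebesgue measure on $[0,1]$. A bounded Borel function $g$ is to be recovered from

$$Y_i=g(X_i)+\zeta_i,\qquad i=1,2,\ldots$$

The errors are independent of each other and of the $X_i$, with $E\zeta_i=0$ and $E\zeta_i^2\le\sigma^2$. The case $\sigma=0$ is allowed. The *design* $X_1,X_2,\ldots$ is any random sequence in $\mathcal X$. Nonrandom points are included, and so are triangular arrays, listed row after row.

An *estimate* is a sequence of measurable functions $g_n(x)$ of $x$, of the design, of $Y_1,\ldots,Y_{N_n}$ and possibly of auxiliary random variables. The $N_n$ are nonrandom integers. The estimate, including the $N_n$, may be chosen with knowledge of the laws of the design and the errors. It is *linear* if

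$$g_n(x)=\sum_{i=1}^{N_n}Y_i\,w_{ni}(x;X_1,\ldots,X_{N_n}).\tag{1.1}$$

For fixed points, Georgiev and Greblicki (1986) gave conditions under which (1.1) converges in mean square, and for bounded errors completely, at the continuity points of $g$. For independent identically distributed points no continuity is needed. Stone (1977) proved this for the integrated error. Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984) proved it at almost every point, with complete convergence for bounded observations. Our aim is to find the property of the design that is responsible for the difference.

We say that the design *permits weak, strong* or *complete recovery* if there is one estimate such that, for every bounded Borel $g$ and $\lambda$-almost every $x$, we have $g_n(x)\to g(x)$ in probability, almost surely or completely, respectively. The last means that $\sum_nP\{|g_n(x)-g(x)|>\varepsilon\}<\infty$ for all $\varepsilon>0$. In the first two notions one can always take $N_n=n$ by repeating terms. In the third, the freedom to choose $N_n$ is part of the definition.

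A fixed design permits none of these, because $g$ can be altered on a countable set. The standard remedy is to shift the whole design at random, which makes every $X_i$ uniformly distributed. We shall see that this restores convergence in probability for dense designs, but never almost sure convergence.

Earlier work is of three kinds.

- *Sufficient conditions* for dependent designs were given by Irle (1997) and by Steinwart, Hush and Scovel (2009), among others.
- *Negative results* concern either unknown processes or particular estimates. Nobel (1999) showed that no procedure is consistent for all ergodic processes at once; the process is chosen to defeat the procedure. Bourgain (1988) and Karagulyan (2011) showed that local averages of a bounded function over a shifted discrete set can diverge; these are statements about convolution operators.
- *Necessary and sufficient conditions* were found by Hanneke (2021) for a different goal, a small long-run average loss at future design points. Every stationary process satisfies his condition, so it does not distinguish independent sampling from a deterministic trajectory.

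In Section 2 we characterize weak and complete recovery for arbitrary designs, and give an obstruction to strong recovery. The main results are Theorems 2 and 3. Their negative assertions concern one known design and all estimates, linear or not. To our knowledge no results of this kind were available. Sections 3–5 treat particular designs, with the following outcome.

| Design | Weak | Strong | Complete |
|---|---|---|---|
| Fixed points | no | no | no |
| Dense fixed points on a torus, uniform shift | yes | no | no |
| Stationary trajectory of an ergodic map | yes | no | no |
| The noisy copies of Section 5 | yes | yes | no |
| Dense fixed points on the circle, shift and stretch | yes | yes | yes |
| Dense fixed points on $S^d$, $d\ge2$, uniform rotation | yes | yes | yes |
| Orbit under a strongly ergodic semigroup | yes | yes | yes |

Strong recovery is characterized for orbits, but not for arbitrary designs.

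Several tools are borrowed. Theorem 1 is a short consequence of a selection lemma of Tsirelson (2006). Category arguments with almost invariant sets go back to del Junco and Rosenblatt (1979). Gaussian random functions were used for lower bounds by Bourgain (1988) and Heinrich (1992).

We close this section with notation. By the isomorphism theorem (Kechris, 1995, Theorem 17.41) there are nested Borel partitions $\mathcal P_m$ of $\mathcal X$, into $2^m$ cells of equal measure, which separate points. The cell containing $x$ is $I_m(x)$, and $\lambda_I$ is $\lambda$ conditioned on $I$. We write $\|g\|=\sup|g|$. By martingale convergence,

$$\int|g-g(x)|\,d\lambda_{I_m(x)}\to0\quad\text{for almost every }x.\tag{1.2}$$

The Borel subsets of a set $S$, modulo null sets and with distance $\lambda(A\triangle B)$, form a complete separable metric space $\mathcal M(S)$. By the Lebesgue decomposition there is a Borel set $Z$, with $\lambda(Z)=1$, on which the law of every $X_i$ is absolutely continuous.

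The design, the errors and the auxiliary variables are functions of $\omega\in\Omega$. The estimate obtained when $g=1_A$ is written $g_n^A$. In the negative results we use only measurability and the following property:

$$g_n^A=g_n^B\ \text{ at every }\omega\text{ for which none of }X_1,\ldots,X_{N_n}\text{ lies in }A\triangle B.\tag{1.3}$$

## 2. General theorems

We begin with the weakest mode of convergence.

**Theorem 1** *A design permits weak recovery if and only if*

$$P\{X_i\in A\text{ for some }i\}=1\quad\text{whenever }\lambda(A)>0.\tag{2.1}$$

*In that case there is a linear estimate with nonnegative weights such that $E[g_n(x)-g(x)]^2\to0$ for every bounded Borel $g$ and almost every $x$.*

**Proof of Theorem 1.** On the event that the design misses $A$ we have $g_n^A=g_n^\emptyset$ for all $n$. If this event has positive probability, the two sequences cannot converge in probability to 1 and 0 at a point of $A$. Hence (2.1) is necessary.

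Tsirelson (2006, Lemma 3.7) proved the following. If a random sequence in $(0,1)$ almost surely meets each set of positive Lebesgue measure, then one of its terms can be chosen, by a randomized rule, so that the chosen point is uniformly distributed. Under (2.1) this applies, through the isomorphism theorem, to the design points lying in any cell $J$. The conditional probabilities of the choice are functions $V_i^J\ge0$ of the design, vanishing unless $X_i\in J$, with

$$\sum_iV_i^J=1,\qquad E\sum_iV_i^Jf(X_i)=\int f\,d\lambda_J$$

for bounded $f$.

For $I\in\mathcal P_n$ let $V_i$ be the average of $V_i^J$ over the $2^n$ cells $J\in\mathcal P_{2n}$ contained in $I$. Choose $N_n$ so that $E\sum_{i>N_n}V_i\le1/n$ for each $I$. For $x\in I$ and $i\le N_n$ put $w_{ni}(x)=E(V_i\mid X_1,\ldots,X_{N_n})$. These weights lie in $[0,2^{-n}]$ and have sum at most 1, so the errors contribute at most $2^{-n}\sigma^2$ to the mean square error. Moreover,

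$$E\Big|\sum_iw_{ni}(x)g(X_i)-g(x)\Big|\le\int|g-g(x)|\,d\lambda_{I_n(x)}+\frac{\|g\|}{n}.$$

The variable under the expectation is bounded by $2\|g\|$, so (1.2) completes the proof. □

For complete convergence the relevant quantity is

$$\kappa_N=\inf_W\ \sup_{\|f\|\le1}E\Big[\sum_{i=1}^NW_if(X_i)-\int f\,d\lambda\Big]^2.\tag{2.2}$$

The supremum is over Borel functions. The infimum is over square integrable real weights that are functions of $X_1,\ldots,X_N$. Allowing the weights to depend on further random variables changes nothing, by conditioning and Jensen's inequality. The sequence $\kappa_N$ is nonincreasing and at most 1.

**Theorem 2** *For any design the following are equivalent.*

(a) *$\kappa_N\to0$ as $N\to\infty$.*

(b) *There are a linear estimate with $N_n=n$ and numbers $\delta_n\to0$ such that, for every bounded Borel $g$, almost every $x$ and every $\varepsilon>0$,*

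$$P\{|g_n(x)-g(x)|>\varepsilon\}=O(\delta_n).$$

(c) *The design permits complete recovery.*

(d) *There is an estimate $L_n$, not depending on $x$, such that $L_n^A\to\lambda(A)$ completely for every Borel set $A$.*

**Remark 1** Condition (d) concerns one number and one set at a time, and allows any estimate. Condition (a) is uniform in the function and concerns linear rules. The implication from (d) to (a) is thus a uniform boundedness principle for nonlinear estimates. Since (a) does not involve the errors, exact observations are of no more help than noisy ones.

**Remark 2** For pairwise independent points with law $\lambda$, equal weights give $\kappa_N\le1/N$. They also give (a) for every stationary strongly mixing design with marginal law $\lambda$, whatever the mixing rate. For complete convergence with $N_n=n$, condition (a) remains necessary, but we do not claim that it is sufficient.

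The proof rests on a lemma, proved in the Appendix. It says that when (a) fails, a fixed set $S$ can be almost covered by the places where a few functions vanishing on the design are large. The number of these functions and the size of their coefficients do not depend on the sample size.

**Lemma 1** *Let $\kappa=\lim\kappa_N>0$. There is a Borel set $S\subset Z$, with $\lambda(S)>0$, having the following property. For every $\rho>0$ there are an integer $r$ and a number $c>0$ such that, for every $N$, one can find Borel maps $\Phi_j:\mathcal X\to\mathbb R^{d_j}$ and random vectors $a_j(\omega)\in\mathbb R^{d_j}$, $j=1,\ldots,r$, with*

$$|\Phi_j|^2\le2,\qquad|a_j|\le1,\qquad\langle a_j,\Phi_j(X_i)\rangle=0\ \text{ for }i\le N,\tag{2.3}$$

*and*

$$P\{\lambda(S\setminus G)<\rho\}\ge c,\qquad\text{where }G=\{y:\max_j\langle a_j,\Phi_j(y)\rangle>\kappa/8\}.\tag{2.4}$$

**Proof of Theorem 2.** (a)⇒(b). Take weights $W_1,\ldots,W_n$ for which the supremum in (2.2) is at most $e_n=\kappa_n+1/n$. If some design points coincide, move their total weight to the first of them. This does not change the quadrature rule.

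Apply the rule to $f=\sum_{J\in\mathcal P_m}\pm1_J$ and average over the signs. We get

$$E\sum_{J\in\mathcal P_m}\Big(\sum_{i:X_i\in J}W_i-2^{-m}\Big)^2\le e_n.$$

The partitions separate points, so Fatou's lemma, as $m\to\infty$, gives $E\sum_iW_i^2\le e_n$.

Now let $m=m_n\to\infty$ so slowly that $\delta_n=4^me_n\to0$, and put

$$g_n(x)=2^m\sum_{i=1}^nY_iW_i1_{I_m(x)}(X_i).$$

Using the rule for the function $g1_{I_m(x)}$, we obtain

$$E\Big[g_n(x)-\int g\,d\lambda_{I_m(x)}\Big]^2\le(\|g\|^2+\sigma^2)\delta_n.$$

Chebyshev's inequality and (1.2) give (b).

(b)⇒(c). Pass to a subsequence along which $\delta_n$ is summable.

(c)⇒(d). Put $L_n=\lambda\{x:g_n(x)\ge1/2\}$. For $g=1_A$ the function $u(x)=\sum_nP\{|g_n(x)-g(x)|\ge1/2\}$ is finite almost everywhere. Given $\varepsilon>0$, choose $K$ with $\lambda\{u>K\}<\varepsilon$. Then

$$|L_n-\lambda(A)|\le\varepsilon+\lambda\{x:u(x)\le K,\ |g_n(x)-g(x)|\ge1/2\}.$$

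The expectations of the last term have sum at most $K$. Hence $\sum_nP\{|L_n-\lambda(A)|>2\varepsilon\}\le K/\varepsilon$.

(d)⇒(a). Suppose that (d) holds and $\kappa>0$, and take $S$ from Lemma 1.

*Step 1: two balls that the estimate tells apart.* Let $T_n^A=1$ if $L_n^A>\lambda(S)/2$, and $T_n^A=0$ otherwise. Since $S\subset Z$, property (1.3) shows that $A\mapsto P\{T_n^A=1\}$ is well defined and continuous on $\mathcal M(S)$.

The function $\sum_nP\{T_n^A=1\}$ is therefore lower semicontinuous. By (d) it is finite on the open set $\{A:\lambda(A)<\lambda(S)/2\}$. By Baire's theorem it is bounded on some ball in that set. The same argument applies to $\sum_nP\{T_n^A=0\}$ on $\{A:\lambda(A)>\lambda(S)/2\}$. We obtain disjoint open balls $\mathcal B_0,\mathcal B_1$ in $\mathcal M(S)$, with centres $A_0,A_1$ and a common radius $2\rho$, and a constant $K$, such that

$$\sum_nP\{T_n^A\ne k\}\le K\quad\text{for }A\in\mathcal B_k,\ k=0,1.\tag{2.5}$$

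*Step 2: two random sets that give the same data.* Take $r$ and $c$ from the lemma for this $\rho$, and put $\tau=(4r/\rho)^{1/2}$ and $b=16\tau/\kappa$. Fix an integer $n^*$, and take $\Phi_j,a_j$ for $N=\max_{n\le n^*}N_n$. For $t=(t_1,\ldots,t_r)$ with $t_j\in\mathbb R^{d_j}$, define

$$H(t)=\{y:\max_j|\langle t_j,\Phi_j(y)\rangle|>\tau\},\qquad A(t)=(A_0\setminus H(t))\cup(A_1\cap H(t)).$$

Let $\theta$ be a standard Gaussian vector independent of $\omega$, and let $\theta'=\theta+ba$, where $a=(a_1,\ldots,a_r)$. By (2.3), the sets $A(\theta)$ and $A(\theta')$ contain the same points among $X_1,\ldots,X_N$. Thus

$$T_n^{A(\theta)}=T_n^{A(\theta')}\quad\text{for }n\le n^*.\tag{2.6}$$

Chebyshev's inequality gives $E\lambda(H(\theta))\le2r/\tau^2=\rho/2$. By (2.4) and independence, the event

$$F=\{\lambda(H(\theta))<\rho,\ \lambda(S\setminus G)<\rho\}$$

has probability at least $c/2$.

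If $y\in G\setminus H(\theta)$, then $\langle\theta'_j,\Phi_j(y)\rangle>b\kappa/8-\tau=\tau$ for some $j$, so $y\in H(\theta')$. Consequently

$$A(\theta)\triangle A_0\subset H(\theta),\qquad A(\theta')\triangle A_1\subset S\setminus H(\theta')\subset(S\setminus G)\cup H(\theta).$$

On $F$ we therefore have $A(\theta)\in\mathcal B_0$ and $A(\theta')\in\mathcal B_1$.

*Step 3: change of measure.* Let $\mathcal E_n$ be the set of pairs $(\omega,t)$ such that, for $k=0$ or $k=1$, we have $A(t)\in\mathcal B_k$ and $T_n^{A(t)}(\omega)\ne k$. Put $\beta_n=P\{(\omega,\theta)\in\mathcal E_n\}$. By (2.5) and Fubini's theorem, $\sum_n\beta_n\le K$. Choose $n\le n^*$ with $\beta_n\le K/n^*$.

The law of $(\omega,\theta')$ has density $\exp(b\langle a,t\rangle-b^2|a|^2/2)$ with respect to that of $(\omega,\theta)$. The second moment of this density is $E\exp(b^2|a|^2)\le\exp(b^2r)$. By the Cauchy–Schwarz inequality,

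$$P\{(\omega,\theta')\in\mathcal E_n\}\le e^{b^2r/2}\beta_n^{1/2}.$$

On $F$, (2.6) forces one of $(\omega,\theta)$ and $(\omega,\theta')$ to lie in $\mathcal E_n$. Hence

$$c/2\le K/n^*+e^{b^2r/2}(K/n^*)^{1/2}.$$

None of $c,K,b,r$ depends on $n^*$. Letting $n^*\to\infty$ gives a contradiction. □

Theorem 2 does not exclude almost sure convergence. To do so we need sets that oscillate rapidly on $\mathcal X$ but look constant along the design, or along each of finitely many parts of it.

Call the design *aliased* if the law of every $X_i$ is absolutely continuous with respect to $\lambda$, and there are Borel sets $B_k$, a number $p\in(0,1)$, an integer $r$ and indices $l(i)\le r$ such that, as $k\to\infty$,

$$1_{B_k}\to p\ \text{ weakly in }L_2(\lambda)\tag{2.7}$$

and

$$P\{1_{B_k}(X_i)\ne1_{B_k}(X_{l(i)})\}\to0\quad\text{for every }i.\tag{2.8}$$

**Theorem 3** *Let the design be aliased, and let $\mathcal A$ be an algebra of Borel sets that is dense in $\mathcal M(\mathcal X)$. Suppose that an estimate satisfies $g_n^A\to1_A$ in $P\times\lambda$-measure for every $A\in\mathcal A$. Then, for all $A$ in a dense $G_\delta$ subset of $\mathcal M(\mathcal X)$,*

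$$\liminf_{n\to\infty}\big|g_n^A(x)-(1-1_A(x))\big|=0\quad\text{almost surely, for almost every }x.\tag{2.9}$$

*In particular, an aliased design does not permit strong recovery.*

**Remark 3** On $[0,1]$ one may take for $\mathcal A$ the finite unions of intervals. An estimate that recovers step functions then returns again and again to the opposite of the true value, at almost every point, for a generic indicator.

**Proof of Theorem 3.** Write $\mu=P\times\lambda$. Let $O(\delta,n_0)$ be the family of sets $A$ for which

$$\mu\{|g_n^A(x)-(1-1_A(x))|<\delta\text{ for some }n\ge n_0\}>1-\delta.$$

For a given $A$, finitely many $n$ suffice in this inequality. By (1.3) and absolute continuity, $O(\delta,n_0)$ is therefore open. Every member of $\bigcap_kO(2^{-k},k)$ satisfies (2.9). By Baire's theorem it remains to prove density. Fix $A_0\in\mathcal A$ and $0<\eta<\delta/3$. We construct $A\in O(\delta,n_0)$ with $\lambda(A\triangle A_0)<\eta$.

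*Step 1: maps into a finite group.* After sufficiently small changes, which preserve (2.7) and (2.8), we may assume $B_k\in\mathcal A$. Choose $m$ with $2^{-m}<\eta$. Let $\Gamma=\{0,1\}^m$ with addition modulo 2, and let $\pi$ be the law of $m$ independent Bernoulli($p$) variables.

Define $\varphi_k=(1_{B_{i_1}},\ldots,1_{B_{i_m}})$, with indices $k\le i_1<\cdots<i_m$ depending on $k$. By (2.7) the indices can be chosen one after another so that

$$\Big|\int u\,(1_{\{\varphi_k=\gamma\}}-\pi(\gamma))\,d\lambda\Big|<1/k$$

for all $\gamma\in\Gamma$ and for the first $k$ members $u$ of a dense sequence in $L_2(\lambda)$. Thus $1_{\{\varphi_k=\gamma\}}\to\pi(\gamma)$ weakly. Also, (2.8) holds with $\varphi_k$ in place of $1_{B_k}$.

Put $V_k=(\varphi_k(X_1),\ldots,\varphi_k(X_r))\in\Gamma^r$. Passing to a subsequence, we may assume that $1_{\{V_k=v\}}$ converges weakly in $L_2(P)$ for each $v$. The limits $\nu_\omega(v)$ form a random probability distribution on $\Gamma^r$. Testing against product functions shows that

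$$1_{\{\varphi_k(x)=\gamma,\ V_k(\omega)=v\}}\to\pi(\gamma)\nu_\omega(v)\quad\text{weakly in }L_2(\mu).\tag{2.10}$$

*Step 2: a random walk.* Call a sequence $(\gamma_j,v_j)_{j\le J}$ in $\Gamma\times\Gamma^r$ *good* if $\gamma_1+\cdots+\gamma_J\ne0$ and, for some $j$ with $1\le j<J$,

$$\gamma_1+\cdots+\gamma_j=0,\qquad v_{j+1}+\cdots+v_J=0.\tag{2.11}$$

Consider the *ideal* random sequence whose terms, given $(\omega,x)$, are independent with law $\pi\times\nu_\omega$.

Every random walk on a finite group returns to its starting point infinitely often. Reading the $v_j$ backwards, we see that the number of $j$ satisfying the second equation of (2.11) tends to infinity in probability as $J\to\infty$. The $\gamma_j$ are independent of the $v_j$. Given the earlier $\gamma$'s, the first equation holds at any specified $j$ with probability at least $\min_\gamma\pi(\gamma)>0$. So (2.11) holds for some $j$ with probability tending to 1.

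Since $\pi$ has full support, $P\{\gamma_1+\cdots+\gamma_J=0\}\to2^{-m}$. We can therefore fix $J$ so that the ideal sequence is good with probability $q_0>1-\eta$.

*Step 3: choice of the set.* We choose $k_1,n_1,\ldots,k_J,n_J$ in this order. Let $q_j$ be the probability of being good for the sequence whose first $j$ terms are $(\varphi_{k_s}(x),V_{k_s}(\omega))$, $s\le j$, and whose other terms are ideal. Here $(\omega,x)$ has law $\mu$. With the earlier indices fixed, (2.10) gives $q_j\to q_{j-1}$ as $k_j\to\infty$. Take $k_j$ so large that $q_j>1-\eta$ and

$$P\{\varphi_{k_j}(X_i)\ne\varphi_{k_j}(X_{l(i)})\text{ for some }i\le\max_{s<j}N_{n_s}\}<\eta/J.\tag{2.12}$$

For $j=1$ this condition is empty. The set

$$A_j=A_0\,\triangle\,\{\varphi_{k_1}+\cdots+\varphi_{k_j}=0\}$$

belongs to $\mathcal A$, so we can take $n_j\ge n_0$ with

$$\mu\{|g_{n_j}^{A_j}(x)-1_{A_j}(x)|\ge\delta\}<\eta/J.\tag{2.13}$$

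Let $A=A_J$. Then $\lambda(A\triangle A_0)\le1-q_J<\eta$.

Outside a set of $\mu$-measure less than $3\eta$, the sequence $(\varphi_{k_s}(x),V_{k_s}(\omega))_{s\le J}$ is good and none of the events in (2.12) and (2.13) occurs. At such a pair $(\omega,x)$ take $j$ satisfying (2.11).

The function $\varphi_{k_{j+1}}+\cdots+\varphi_{k_J}$ vanishes at $X_1,\ldots,X_r$, and hence at every $X_i$ with $i\le N_{n_j}$. By (1.3), $g_{n_j}^A(x)=g_{n_j}^{A_j}(x)$, and this value is within $\delta$ of $1_{A_j}(x)$. At the point $x$, however, the $j$-th partial sum is zero and the $J$-th is not, so $1_{A_j}(x)=1-1_A(x)$. Thus $A\in O(\delta,n_0)$, and (2.9) follows.

Finally, an estimate achieving strong recovery would satisfy the hypothesis with $\mathcal A$ the class of all Borel sets, and (2.9) would contradict its consistency. □

## 3. Randomly moved fixed designs

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carry Lebesgue measure.

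**Theorem 4** *Let $x_1,x_2,\ldots$ be arbitrary fixed points of $\mathbb T^d$. Let $U_1,\ldots,U_s$ be uniformly distributed on $\mathbb T^d$, with any joint law, and let*

$$X_i=x_i+U_{c(i)},$$

*where the $c(i)\in\{1,\ldots,s\}$ are fixed. This design is aliased, and so does not permit strong recovery. It permits weak recovery if the points $x_i$ with $c(i)=1$ are dense.*

**Proof.** Write $y'$ for the first coordinate of $y$. By simultaneous Diophantine approximation there are integers $q_k\to\infty$ such that $q_kx_i'$ is within $1/k$ of an integer for all $i\le k$. Put

$$B_k=\{y:\ q_ky'\bmod1\in[0,1/2)\}.$$

Then (2.7) holds with $p=1/2$. For $k\ge i$, the values of $1_{B_k}$ at $X_i$ and at $U_{c(i)}$ differ with probability at most $2/k$. So (2.8) holds, with $l(i)$ the first index that has the same shift as $i$.

For the last assertion let $\lambda(A)>0$, and let $B$ be the set of $u$ such that $x_i+u\notin A$ whenever $c(i)=1$. The continuous function $z\mapsto\lambda(B\cap(A-z))$ vanishes on a dense set, and its integral is $\lambda(A)\lambda(B)$. Hence $\lambda(B)=0$, which gives (2.1). □

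Shifting the design amounts to shifting the function. We thus obtain a statement about nonrandom designs. It applies to every estimate covered by Theorem 1 of Georgiev and Greblicki (1986), and also to nonlinear estimates.

**Corollary 1** *Let $g_n$ be any estimate based on fixed points of $[0,1]$, which may change with $n$. Suppose that it converges in probability to every step function at each continuity point in $(0,1)$. Then there is a Borel set $A\subset\mathbb T$, of arbitrarily small measure, with the following property. For almost every $t$, if $g(x)=1_A(x+t)$, then at almost every $x$ the sequence $g_n(x)$ almost surely has $1-g(x)$ as a limit point.*

**Proof.** Let $U$ be uniform. Observations of $1_A$ at the points $x_i+U$ are observations of $1_A(\cdot+U)$ at the points $x_i$. Hence $x\mapsto g_n((x-U)\bmod1)$ is an estimate for the shifted design, and it converges in measure when $A$ is a finite union of intervals. Apply Theorems 3 and 4 and Fubini's theorem. □

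The obstruction comes from translations. Other ways of moving the same fixed points remove it.

**Theorem 5** *Each of the following designs permits complete recovery.*

(i) *On $\mathbb T$: $X_i=U+Vx_i\bmod1$, where $\{x_i\}$ is dense in $[0,1]$, and $U,V$ are independent and uniform on $\mathbb T$ and on $[1,1+\eta]$, for any $\eta>0$.*

(ii) *On the sphere $S^d$, $d\ge2$, with uniform measure: $X_i=Rx_i$, where $\{x_i\}$ is dense and $R$ is a uniformly distributed rotation.*

**Proof.** We verify (a) of Theorem 2. By density there are finitely supported probability measures $\nu_n=\sum_ip_{ni}\delta_{x_i}$ converging weakly to the uniform distribution.

(i) Use the weights $W_i=p_{ni}V1_{\{Vx_i<1\}}$, and put

$$\Lambda_n(q)=V\int1_{\{Vx<1\}}e^{2\pi\mathrm iqVx}\,\nu_n(dx),\qquad q\in\mathbb Z.$$

Parseval's identity in the variable $U$ bounds the supremum in (2.2) by $\sup_qE|\Lambda_n(q)-1_{\{q=0\}}|^2$. Since $V\ge1$, for each fixed $q$ we have

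$$\Lambda_n(q)\to\int_0^1e^{2\pi\mathrm iqs}\,ds=1_{\{q=0\}},$$

and the convergence is bounded. For $|q|\ge Q$, expand the square and integrate by parts in $V$. This gives

$$E|\Lambda_n(q)|^2\le C_\eta\iint\min\Big(1,\frac1{Q|x-y|}\Big)\nu_n(dx)\nu_n(dy).$$

The right side tends to zero when first $n\to\infty$ and then $Q\to\infty$. Hence $\kappa_N\to0$.

(ii) Use $W_i=p_{ni}$. Let $f_q$ be the component of $f$ in the spherical harmonics of degree $q$, and let $P_q$ be the corresponding Gegenbauer polynomial with $P_q(1)=1$. By the addition formula, the mean square error of the rule is

$$\sum_{q\ge1}\int f_q^2\,d\lambda\ \iint P_q(\langle x,y\rangle)\,\nu_n(dx)\nu_n(dy).$$

For each fixed $q\ge1$ the double integral tends to zero. Moreover $|P_q|\le1$, and because $d\ge2$, $P_q\to0$ uniformly on compact subsets of $(-1,1)$. The limit measure $\lambda\times\lambda$ gives no mass to $\{x=\pm y\}$. So the double integrals tend to zero uniformly in $q\ge1$, and $\kappa_N\to0$. □

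## 4. Designs generated from one random point

Let $\{T_1,T_2,\ldots\}$ be a family of $\lambda$-preserving Borel maps, closed under composition, with $T_1$ the identity. Consider the design

$$X_i=T_iU,\qquad U\text{ distributed according to }\lambda.\tag{4.1}$$

The semigroup is called *strongly ergodic* (see Schmidt, 1980, for groups) if

$$\lambda(B_k\triangle T_i^{-1}B_k)\to0\ \text{ for every }i\tag{4.2}$$

implies $\lambda(B_k)(1-\lambda(B_k))\to0$. For these designs Theorems 2 and 3 leave no gap.

**Theorem 6** *For the design (4.1), strong recovery, complete recovery and strong ergodicity are equivalent.*

**Proof.** Suppose that the design permits strong recovery. By Theorem 1, every set that is invariant modulo null sets has measure 0 or 1, since the design misses it when $U$ does. Invariant functions are therefore constant.

If strong ergodicity fails, there are sets satisfying (4.2) with $\lambda(B_k)\to p\in(0,1)$. Every weak limit point of $1_{B_k}$ is invariant, and so equals $p$. Thus (2.7) holds, and (4.2) is (2.8) with $r=1$. This contradicts Theorem 3.

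Now assume strong ergodicity. For $\|f\|\le1$ put

$$Mf=\sum_i2^{-i}f\circ T_i,\qquad h_{k,f}=\frac1k\sum_{j=0}^{k-1}M^jf.$$

The function $h=h_{k,f}$ has the same integral as $f$, with $\|h\|\le1$ and $\|h-Mh\|\le2/k$. Hence

$$\sum_i2^{-i}\int(h\circ T_i-h)^2\,d\lambda=2\int h(h-Mh)\,d\lambda\le4/k.\tag{4.3}$$

We claim that the variance of $h_{k,f}(U)$ tends to zero uniformly in $f$. Otherwise it stays bounded away from zero along some sequence $h_k=h_{k,f_k}$, with $k$ in an infinite set. Let $B_{k,t}=\{h_k>t\}$. By (4.3),

$$\int_{-1}^1\sum_i2^{-i}\lambda(B_{k,t}\triangle T_i^{-1}B_{k,t})\,dt=\sum_i2^{-i}\int|h_k\circ T_i-h_k|\,d\lambda\to0.$$

Along a subsequence, the sets $B_{k,t}$ satisfy (4.2) for almost every $t$. Strong ergodicity then gives

$$\iint|h_k(x)-h_k(y)|\,d\lambda\,d\lambda=2\int_{-1}^1\lambda(B_{k,t})(1-\lambda(B_{k,t}))\,dt\to0.$$

This contradiction proves the claim.

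Finally, $h_{k,f}(U)=\sum_ip_{ki}f(X_i)$ for a probability vector $(p_{ki})_i$ that does not depend on $f$. Truncating this sum shows that $\kappa_N\to0$. Theorem 2 gives complete recovery, which implies strong recovery. □

For example, the group $SL_2(\mathbb Z)$ acts strongly ergodically on $\mathbb T^2$ (Schmidt, 1980; Rosenblatt, 1981). The powers of a single map never do, however well the map mixes. This is relevant to system identification with inputs produced by a deterministic recursion.

**Corollary 2** *Let $T$ be an ergodic $\lambda$-preserving map, not necessarily invertible. Let $X_1$ have law $\lambda$, and let $X_{i+1}=TX_i$. This design permits weak recovery but not strong recovery.*

**Proof.** Condition (2.1) follows from the ergodic theorem. To disprove strong ergodicity we use the usual tower argument. Take $D$ with $0<\lambda(D)<\eta<1/2$, and let $\tau(y)=\min\{j\ge0:T^jy\in D\}$. This is finite almost everywhere, and each of its values has measure less than $\eta$. So for some $m$ the set $B=\{\tau\le m\}$ satisfies $|\lambda(B)-1/2|<\eta$.

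Outside $D$ we have $\tau\circ T=\tau-1$. Hence $B\triangle T^{-1}B\subset D\cup\{\tau=m+1\}$, and $\lambda(B\triangle T^{-j}B)\le2j\eta$ for all $j$. Let $\eta\to0$ and apply Theorem 6. □

## 5. Strong recovery without complete recovery

For general designs the two notions in Theorem 6 differ. Let $\mathcal X=\{-1,1\}^{\mathbb N}$ carry the uniform product measure, and let $I_m(x)$ be the cylinder determined by $x_1,\ldots,x_m$. Let $U$ have law $\lambda$. Obtain each $X_i$ from $U$ by changing the sign of each coordinate with probability $1/4$, all changes being independent.

**Theorem 7** *This design permits strong recovery but not complete recovery.*

**Proof.** Suppose that weights $W_1,\ldots,W_N$ make the supremum in (2.2) equal to $e^2$, and put $\Sigma=\sum_iW_i$. Taking $f=1$ gives $E(\Sigma-1)^2\le e^2$. The coordinate functions have integral zero, and by the law of large numbers

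$$\frac1D\sum_{j=1}^D\Big(\sum_iW_iX_{ij}\Big)^2\to\frac14\Sigma^2+\frac34\sum_iW_i^2\quad\text{almost surely as }D\to\infty.$$

Fatou's lemma gives $E\Sigma^2\le4e^2$. By the triangle inequality $1\le3e$. So $\kappa_N\ge1/9$, and complete recovery is impossible.

The point $U$ is determined by the design, by coordinatewise majority. Given $U$, the $X_i$ are independent and identically distributed, and $p_m(x)=P\{X_1\in I_m(x)\mid U\}\ge4^{-m}$. Put

$$g_m(x)=\frac1{8^mp_m(x)}\sum_{i\le8^m}Y_i1_{I_m(x)}(X_i),\qquad M_m=E\{g(X_1)\mid U,\ X_1\in I_m(x)\}.$$

Then $E[g_m(x)-M_m]^2\le2^{-m}(\|g\|^2+\sigma^2)$. It suffices to show that $M_m\to g(x)$ almost everywhere with respect to $P\times\lambda$. We use a decomposition into forward and backward martingales, in the spirit of Lyons and Zheng (1988).

Expand $g=\sum_F\hat g(F)x_F$ in the Walsh functions $x_F=\prod_{j\in F}x_j$, and write $[m]=\{1,\ldots,m\}$. The map $g\mapsto M_m$ is a contraction from $L_2(\lambda)$ to $L_2(P\times\lambda)$. Checking on finite sums, we find

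$$M_m=\sum_F\hat g(F)\,2^{-|F\setminus[m]|}\,x_{F\cap[m]}\,U_{F\setminus[m]},$$

and $M_m\to g(x)$ in $L_2$. Moreover $M_m-M_{m-1}=(x_m-U_m/2)D_m$, where

$$D_m=\sum_{F\ni m}\hat g(F)\,2^{-|F\setminus[m]|}\,x_{F\cap[m-1]}\,U_{F\setminus[m]}.$$

By orthogonality,

$$\sum_m\|D_m\|_{L_2}^2=\sum_F\hat g(F)^2\sum_{m\in F}4^{-|F\setminus[m]|}\le\frac43\|g\|^2.$$

The terms $x_mD_m$ are martingale differences for $\sigma(U,x_1,\ldots,x_m)$. The terms $U_mD_m$ are reverse martingale differences for $\sigma(x,U_m,U_{m+1},\ldots)$. Both series have summable variances, and so converge almost everywhere. Hence $M_m$ converges almost everywhere, and its limit is $g(x)$. □

## Appendix

**Proof of Lemma 1.** *Step 1: a least favourable family.* Fix $N$. Let $p$ range over the finitely supported probability distributions on Borel functions with finitely many values in $[-1,1]$. Put

$$Q(W,p)=\sum_fp(f)\,E\Big[\sum_{i\le N}W_if(X_i)-\int f\,d\lambda\Big]^2+E\sum_{i\le N}W_i^2.$$

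Bounded functions are uniform limits of finitely valued ones, so $\sup_pQ(W,p)\ge\kappa$ for every $W$.

The ball $E\sum_iW_i^2\le1$ is weakly compact. The function $Q$ is convex and weakly lower semicontinuous in $W$, and affine in $p$. Under these conditions the minimum over $W$ and the supremum over $p$ can be interchanged (Fan, 1953). So there is $p$ with $Q(W,p)\ge\kappa/2$ on the ball. The same inequality holds outside the ball, where $Q>1$.

Let $\Phi^0(y)$ be the vector with coordinates $p(f)^{1/2}f(y)$, and let $\bar\Phi=\int\Phi^0d\lambda$. Then $|\Phi^0|\le1$. For each $\omega$ let $W(\omega)$ be the unique minimizer of

$$\Big|\bar\Phi-\sum_iW_i\Phi^0(X_i)\Big|^2+\sum_iW_i^2,$$

and let $D(\omega)$ be the minimum. Comparison with $W=0$ gives $D\le1$. The minimizer is thus a bounded measurable function of $X_1,\ldots,X_N$, and $ED=Q(W,p)\ge\kappa/2$.

Put $v=\bar\Phi-\sum_iW_i\Phi^0(X_i)$ and $h^0(y)=\langle v,\Phi^0(y)\rangle$. The normal equations read $W_i=h^0(X_i)$. Therefore

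$$\int h^0d\lambda=\langle v,\bar\Phi\rangle=|v|^2+\sum_ih^0(X_i)^2=D\le1.\tag{A.1}$$

In particular $|h^0|\le1$.

*Step 2: making the function vanish on the design.* Take a finite nonrandom partition of $\mathcal X$ into sets $C$ of measure at most $\kappa/(4N)$, on each of which $\Phi^0$ is constant. Extend $\Phi^0$ to $\Phi$ by adding the coordinates $1_C$. Extend $v$ to $a$ by adding, for each $C$, the value of $-h^0$ on $C$ if $C$ contains one of $X_1,\ldots,X_N$, and 0 otherwise.

Then $|\Phi|^2\le2$, and $|a|\le1$ by (A.1). The function $h_N=\langle a,\Phi\rangle$ vanishes on the sets $C$ that contain one of these design points, and equals $h^0$ elsewhere. Thus $|h_N|\le1$ and $E\int h_N\,d\lambda\ge\kappa/2-\kappa/4$. It follows that the set

$$G_N=\{(\omega,y):h_N(\omega,y)>\kappa/8\}$$

has measure at least $\kappa/8$ with respect to $\mu=P\times\lambda$.

*Step 3: the set $S$.* Along a subsequence of $N$, the indicators $1_{G_N}$ converge weakly in $L_2(\mu)$ to a function $\psi$ with $0\le\psi\le1$ and $\int\psi\,d\mu\ge\kappa/8$. The set $S(\omega)=\{y\in Z:\psi(\omega,y)>0\}$ is a random element of the separable space $\mathcal M(Z)$, and it is not null with positive probability. The support of its law therefore contains a set $S$ with $\lambda(S)>0$.

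Given $\rho>0$, define $c>0$ by

$$2c=P\{\lambda(S\setminus S(\omega))<\rho/2\}.$$

By dominated convergence we can choose $r$ with

$$\int_{\{\psi>0\}}(1-\psi)^r\,d\mu<c\rho/2.$$

Now let $N$ be arbitrary. By weak convergence, the $r$ factors $1-\psi$ can be replaced one at a time by factors $1-1_{G_{M_j}}$, with $M_j\ge N$, keeping the strict inequality. Let $\Phi_j,a_j$ be the objects of Step 2 for the sample size $M_j$. They satisfy (2.3), and the inequality becomes

$$E\lambda(S(\omega)\setminus G)<c\rho/2.$$

By Markov's inequality, $P\{\lambda(S(\omega)\setminus G)\ge\rho/2\}<c$. Together with the definition of $c$, this gives (2.4). □

## References

Bourgain, J. (1988). Almost sure convergence and bounded entropy. *Israel J. Math.* 63, 79–97.

del Junco, A. and J. Rosenblatt (1979). Counterexamples in ergodic theory and number theory. *Math. Ann.* 245, 185–197.

Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* 9, 1310–1319.

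Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* 39, 42–47.

Georgiev, A.A. and W. Greblicki (1986). Nonparametric function recovering from noisy observations. *J. Statist. Plann. Inference* 13, 1–14.

Greblicki, W., A. Krzyżak and M. Pawlak (1984). Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.* 12, 1570–1575.

Hanneke, S. (2021). Learning whenever learning is possible: universal learning under general stochastic processes. *J. Mach. Learn. Res.* 22(130), 1–116.

Heinrich, S. (1992). Lower bounds for the complexity of Monte Carlo function approximation. *J. Complexity* 8, 277–300.

Irle, A. (1997). On consistency in nonparametric estimation under mixing conditions. *J. Multivariate Anal.* 60, 123–147.

Karagulyan, G.A. (2011). On the sweeping out property for convolution operators of discrete measures. *Proc. Amer. Math. Soc.* 139, 2543–2552.

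Kechris, A.S. (1995). *Classical Descriptive Set Theory*. Springer, New York.

Lyons, T.J. and W.A. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 249–271.

Nobel, A.B. (1999). Limits to classification and regression estimation from ergodic processes. *Ann. Statist.* 27, 262–273.

Rosenblatt, J. (1981). Uniqueness of invariant means for measure-preserving transformations. *Trans. Amer. Math. Soc.* 265, 623–636.

Schmidt, K. (1980). Asymptotically invariant sequences and an action of SL(2,Z) on the 2-sphere. *Israel J. Math.* 37, 193–208.

Steinwart, I., D. Hush and C. Scovel (2009). Learning from dependent observations. *J. Multivariate Anal.* 100, 175–194.

Stone, C.J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–645.

Tsirelson, B. (2006). Brownian local minima, random dense countable sets and random equivalence classes. *Electron. J. Probab.* 11, 162–198. arXiv:math/0601673.
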